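\documentclass[a4paper,UKenglish,cleveref,thm-restate]{lipics-v2021}
\usepackage{mathtools}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\NN}{\mathbb N}
\newcommand{\CH}{\mathcal H}
\newcommand{\CF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\Wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\AW}{\ensuremath{\mathsf{AW}[*]}}
\newcommand{\Fit}{\textup{\textsc{$\eps$-FO-Fit}}}
\newcommand{\Erm}{\textup{\textsc{FO-Erm}}}
\newcommand{\Sum}{\textup{\textsc{$d$-Sum}}}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\same}{same}
\DeclareMathOperator{\name}{name}

\title{On the Quantifier Rank Needed for Learning First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a parameter-free first-order formula of quantifier rank $q$ fits a sequence of labelled examples in an $n$-vertex graph. How much more quantifier rank must we allow before a good hypothesis can be found efficiently? The hardness theorem of van Bergerem, Grohe and Ritzert (PODS 2022) concerns hypotheses whose rank is independent of $n$.

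We show that the problem stays hard up to rank $O(\sqrt{\log n})$, unless \Wone\ has randomised fpt algorithms. Under the same assumption, no deterministic fpt algorithm achieves a fixed error below $1/2$ with rank $Q$ and $L\le\log n/(\log\log n)^2$ parameters if $Q(Q+L)=O(\log n)$. These bounds hold on graphs of VC dimension at least $\frac17\log n$, and there the dependence on $n$ is optimal: a polynomial-time algorithm fits the examples with rank $O(\sqrt{q\log n}+q)$. On arbitrary graphs, rank $O(q\log n/\log\log n)$ suffices.
\end{abstract}

\section{Introduction}

We study how far a learner of first-order queries has to exceed the quantifier rank of its target in order to run efficiently. We work in the framework of Grohe and Tur\'an \cite{GT04}. The learner receives a background graph $G$ of order $n$ and a sequence of vertex tuples labelled $0$ or $1$. It returns a \emph{hypothesis}, that is, a formula $\phi(\bar x;\bar y)$ and a tuple $\bar w$ of vertices called \emph{parameters}. The hypothesis gives the label $1$ to $\bar v$ if $G\models\phi(\bar v;\bar w)$. It should make hardly more mistakes than the best \emph{target}, a hypothesis of a prescribed quantifier rank $q$ with a prescribed number of parameters. Throughout, $Q$ and $L$ denote the quantifier rank and the number of parameters of the returned hypothesis.

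Van Bergerem, Grohe and Ritzert \cite{BGR22} analysed the parameterized complexity of this problem. Their hardness theorem says that it is \AW-hard even if $Q$ and $L$ may be much larger than the values of the target, as long as they are independent of $n$. Their reduction uses only parameter-free targets. It applies Ramsey's Theorem with one colour for each formula of rank $Q$, so it gives no information once $Q$ grows faster than $\log^*n$. This leaves open where the hardness ends.

\subparagraph*{Our Contributions}
We prove lower and upper bounds for parameter-free targets. They match on graphs of VC dimension at least $\frac17\log n$, a condition that almost all graphs satisfy.

The lower bound holds for a very modest task, which we call \Fit. The examples are single vertices, some parameter-free formula of rank $q$ is promised to classify all of them correctly, and the learner may misclassify an $\eps$-fraction. Recall that \Sum\ asks whether $d$ out of $N$ given integers add up to zero.

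\begin{theorem}\label{thm:hard}
Let $0\le\eps<\frac12$, let $c\colon\NN\to\NN_{\ge1}$, and let $g$ be computable. Suppose that \Fit\ has a deterministic fpt algorithm whose hypotheses satisfy
\begin{equation}\label{eq:budget}
Q\,(Q+L)\le c(q)\log n+g(q)\qquad\text{and}\qquad L\le\frac{\log n}{(\log\log n)^2}+g(q).
\end{equation}
\begin{alphaenumerate}
\item If $c$ is constant, then every problem in \Wone\ has a randomised fpt algorithm.
\item If $c(q)=o(q)$, then there is a function $e(d)=o(d)$ such that, for each fixed $d$, \Sum\ can be solved in randomised time $O(N^{e(d)})$.
\end{alphaenumerate}
Both statements hold even if the algorithm only has to work when it is also given a shattered set of at least $\frac17\log n$ vertices. If it always returns $L=0$, then it may be randomised.
\end{theorem}

For instance, the theorem covers hypotheses of rank $100\sqrt{\log n}$, and hypotheses of rank $(\log n)^{0.1}$ with $(\log n)^{0.9}$ parameters. The difficulty in the proof is that the reduction has to extract information from a formula that it can neither normalise nor evaluate in the usual way. We encode \Sum\ into graphs that, for formulas of the permitted rank, look like one of two fixed random graphs. Given a guess about the solution, we can then predict what the hypothesis does. We arrange the examples so that one of two guesses predicts a large error, and this guess can be discarded.

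Our second result shows that just beyond these bounds, learning becomes possible in polynomial time.

\begin{theorem}\label{thm:easy}
Given a graph $G$, a sequence of labelled $k$-tuples, and $q\ge1$ in unary, one can compute in deterministic polynomial time a hypothesis whose training error equals that of the best parameter-free formula of quantifier rank at most $q$. One can achieve
\begin{alphaenumerate}
\item $L=0$ and $Q=O(q\log n/\log\log n)$ on all graphs;
\item $L=0$ and $Q=O(\sqrt{q\log n}+q)$ if $G$ has VC dimension at least $\frac17\log n$;
\item $L=s$ and $Q=O(q\log n/s)$ if a shattered set of size $s\ge1$ is given.
\end{alphaenumerate}
\end{theorem}

Part (b), and part (c) for $s\ge\sqrt{q\log n}$, give $Q(Q+L)=O(q\log n+q^2)$. So on graphs of VC dimension at least $\frac17\log n$, and for parameter-free hypotheses, the rank needed for efficient learning grows like $\sqrt{\log n}$, unless \Wone\ has randomised fpt algorithms. If \Sum\ requires randomised time $N^{\Omega(d)}$, then the factor $\sqrt q$ is optimal too. On arbitrary graphs we do not determine the threshold: a gap between $\sqrt{\log n}$ and $\log n/\log\log n$ remains.

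Both bounds come from the same count. In a random graph, $Q$ quantifiers over $L$ parameters range over $2^{\Theta(Q(Q+L))}$ configurations. While this number is polynomial in $n$, our reduction can enumerate them. Once it reaches $n^{\Theta(q)}$, a formula can use them to play the $q$-round Ehrenfeucht--Fra\"iss\'e game against a copy of $G$ that is written into the formula.

Finally, the restriction to deterministic algorithms for $L>0$ is needed. For $\eps>0$, random sampling solves \Fit\ in fpt time with $Q=q$ and with $L$ independent of $n$ (\cref{prop:sample}). The same observation reveals a gap in the reduction of \cite{BGR22} for learners that add parameters to a parameter-free target. We explain it in \cref{rem:gap} and close it in \cref{prop:aw}.

\subparagraph*{Related Work}
The algorithmic study of the framework began with \cite{GR17}. Besides \cite{BGR22}, lower bounds are known for finding the parameters of a fixed formula \cite{B25} and for monadic second-order logic \cite{BGR25}. Fitting problems over infinite structures are studied in \cite{BM26}. The \emph{existence} of separating formulas of small rank has been studied extensively \cite{PV11}. We know of no earlier hardness result for finding one whose rank may grow polylogarithmically with $n$.

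Our proofs use several known ideas. \cref{lem:cover} adapts to \Sum\ the hashing construction behind the near-logarithmic inapproximability of parameterized set cover, reported by Guruswami and Ren \cite{GuR26} and by Lin and Zheng \cite{LZ26}. \cref{lem:isolate} is an isolation argument in the manner of Valiant and Vazirani \cite{VV86}. \cref{lem:eval} extends the decision procedure for the theory of the random graph \cite{Gra83}. Discarding a candidate solution by excluding one vector of answers is the method used for membership comparable sets \cite{BKS95,Ogi95,Siv99}. Coding data by equalities between variables, and using a universal quantifier to avoid repeating a subformula, go back at least to Stockmeyer \cite{Sto76}.

\section{Preliminaries}

We write $[m]$ for $\{1,\dots,m\}$. Logarithms are binary, and background graphs have order $n\ge16$. Graphs are finite, simple and undirected, and may carry vertex colours. Their vocabulary $\tau$ consists of the edge relation $E$ and the colours. The neighbourhood of $v$ is $\Gamma(v)$. A vertex set $Z$ is \emph{shattered} if each of its subsets equals $\Gamma(v)\cap Z$ for some vertex $v$. The \emph{VC dimension} of a graph is the largest size of a shattered set.

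\subparagraph*{Extension Properties}
A graph is \emph{$r$-existentially closed} if for all vertex sets $A\subseteq X$ with $|X|\le r$ there is a vertex $y\notin X$ with $\Gamma(y)\cap X=A$.

\begin{fact}[\cite{BEH81,BT81}]\label{fact:paley}
If $p\equiv1\pmod4$ is a prime power and $p>r^22^{2r-2}$, then the Paley graph of order $p$ is $r$-existentially closed.
\end{fact}

This applies to $p=9^r$. The Paley graph is $\frac{p-1}2$-regular and can be built in time $p^{O(1)}$.

\subparagraph*{Types}
The \emph{$q$-type} $\tp_q(\bar v)$ of a tuple in a graph is the set of formulas of rank at most $q$ that it satisfies. We use the Ehrenfeucht--Fra\"iss\'e Theorem in the following form (see \cite{Lib04}).

\begin{fact}\label{fact:ef}
Two tuples have the same $0$-type if and only if they satisfy the same atomic formulas. We have $\tp_{q+1}(\bar u)=\tp_{q+1}(\bar v)$ if and only if for every $u$ there is a $v$, and for every $v$ there is a $u$, with $\tp_q(\bar uu)=\tp_q(\bar vv)$.
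\end{fact}

From $\tau,k,q$ one can compute a finite set $\Phi$ containing, up to equivalence, exactly the formulas $\theta(x_1,\dots,x_k)$ of rank at most $q$. Hence equality of $q$-types is defined by the formula
\[
\same_q(\bar x,\bar y)\coloneqq\bigwedge_{\theta\in\Phi}\big(\theta(\bar x)\leftrightarrow\theta(\bar y)\big)
\]
of rank $q$.

\subparagraph*{Parameterized Complexity}
An \emph{fpt algorithm} takes time $f(\kappa)\cdot|x|^{O(1)}$ on an input $x$ with parameter $\kappa$, where $f$ is computable. Randomised algorithms succeed with probability at least $2/3$. For \Wone, \AW\ and fpt Turing reductions, see \cite{FG06}.

An instance of \Sum\ consists of $N$ \emph{items}, each with an integer value in $[-N^{2d},N^{2d}]$. The question is whether the values of some $d$ items add up to $0$.

\begin{fact}[\cite{ALW14}]\label{fact:sum}
\Sum, parameterized by $d$, is \Wone-hard.
\end{fact}

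\section{Learning Problems}

A formula $\phi(\bar x;\bar y)$ with $|\bar x|=k$ and a tuple $\bar w$ define a function $h_{\phi,\bar w}\colon V(G)^k\to\{0,1\}$. Let $\CH_{k,\ell,q}(G)$ be the set of these functions for $|\bar w|=\ell$ and $\phi$ of rank at most $q$. For a training sequence $\Lambda\in(V(G)^k\times\{0,1\})^m$, the \emph{training error} $\err_\Lambda(h)$ is the fraction of examples whose label differs from the value of $h$.

The problem \Erm\ of \cite{BGR22} has input $G,\Lambda,k,\ell,q,\eps$ and parameter $k+\ell+q+|\tau|+1/\eps$. It asks for a member of $\CH_{k,\ell,q}(G)$ with training error at most $\eps^*+\eps$, where $\eps^*$ is the least training error in that class. In the relaxation $(L,Q)$-\Erm, the returned hypothesis may have $L(k,\ell,q)\ge\ell$ parameters and rank $Q(k,\ell,q)\ge q$.

We consider $\ell=0$ and let the bounds on the hypothesis depend on $n$. The lower bound concerns the following special case, in which $\eps$ is fixed.

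\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\Fit
\begin{description}
\item[Input] Graph $G$ with colours $P_1,P_2,P_3$, sequence $\Lambda\in(V(G)\times\{0,1\})^m$, and $q\in\NN$.
\item[Parameter] $q$
\item[Assumption] Some member of $\CH_{1,0,q}(G)$ has training error $0$.
\item[Problem] Return a formula $\phi(x;\bar y)$ and a tuple $\bar w$ with $\err_\Lambda(h_{\phi,\bar w})\le\eps$.
\end{description}
\end{minipage}}
\end{center}

Formulas are written out in full, so their length is bounded by the running time of the learner. As in \cite{BGR22}, the learner does not have to evaluate its hypothesis.

The members of $\CH_{k,0,q}(G)$ are exactly the functions that are constant on $q$-types. The least training error in this class is therefore attained by the \emph{majority hypothesis} of $\Lambda$. It maps $\bar v$ to $1$ if and only if $\Lambda$ contains more positive than negative examples of type $\tp_q(\bar v)$.

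\section{The Hardness of Learning with Growing Rank}

This section proves \cref{thm:hard}. Fix $\eps,c,g$ and a learner as in the theorem; increasing $\eps$ slightly, we may assume that it is rational. Consider an instance of \Sum\ with $N$ items and $d\ge2$, and let
\[
q\coloneqq d+1,\qquad\lambda\coloneqq\lceil\log N\rceil,\qquad r\coloneqq\left\lceil\frac{8\log N}{(\log\log N)^2}\right\rceil,\qquad M\coloneqq\left\lceil\frac r{1-2\eps}\right\rceil .
\]
We assume throughout that $N$ is sufficiently large in terms of $d$; in particular, $d\le r\le M\le\lambda$. If $c$ is constant, the required threshold is computable from $d$. Smaller instances are solved by exhaustive search. Exponents written as $O(1)$ do not depend on $d$.

A \emph{list instance} is a set $W=W_1\uplus\dots\uplus W_d$ of at most $N$ items with values in $[-N^{2d},N^{2d}]$. A \emph{transversal} consists of one item from each $W_i$. It is a \emph{solution} if its values add up to $0$. A set of items is \emph{solution-free} if it contains no solution.

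\begin{lemma}\label{lem:isolate}
In randomised time $N^{O(1)}$, we can form a list instance from some of the given items such that, if the \Sum\ instance is positive, then with probability at least $1/N$ the list instance has exactly one solution.
\end{lemma}

\begin{proof}
Put each item into a uniformly random part. With probability at least $d^{-d}$, there is a solution. Then, for $i=1,\dots,d$ in turn, choose $j\in[\lambda+1]$ uniformly and keep each item of $W_i$ independently with probability $p=2^{-j}$.

Suppose that, before step $i$, exactly $t\ge1$ items of $W_i$ occur in solutions. One value of $j$ gives $\frac14<tp\le\frac12$. For this value, exactly one of the $t$ items survives with probability $tp(1-p)^{t-1}\ge\frac18$. If this happens in every step, then exactly one solution remains. The overall probability is at least $(8d(\lambda+1))^{-d}\ge1/N$.
\end{proof}

\subparagraph*{Generic Graphs}
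We first cover all small solution-free sets by few solution-free sets, following \cite{GuR26,LZ26}.

\begin{lemma}\label{lem:cover}
Given a list instance $W$, we can compute in time $N^{O(1)}$ a family $\CF$ of at most $N$ solution-free subsets of $W$ such that every solution-free set of size at most $r$ is contained in a member of $\CF$.
\end{lemma}

\begin{proof}
Consider all primes $p\le\lambda^{d+2}$ and all tuples $(T_1,\dots,T_d)$ of subsets of $\mathbb Z_p$ with $\sum_i|T_i|\le r$ and $0\notin T_1+\dots+T_d$. For each choice, put into $\CF$ the set consisting, for each $i$, of the items of $W_i$ whose value modulo $p$ lies in $T_i$. This set is solution-free. The number of choices to inspect is at most
\[
\lambda^{d+2}\,(d\lambda^{d+2}+1)^r=2^{O(d\log N/\log\log N)}\le N,
\]
and each requires us to test at most $r^d\le N$ sums.

Let $A$ be solution-free with $|A|\le r$. It contains at most $\lambda^d$ transversals. Each has a non-zero sum of absolute value at most $dN^{2d}$, and this sum has at most $3d\lambda$ prime divisors. By Chebyshev's bound, there are more than $3d\lambda^{d+1}$ primes up to $\lambda^{d+2}$. So some such prime $p$ divides none of the sums. Taking for $T_i$ the residues modulo $p$ of the values in $A\cap W_i$ gives a member of $\CF$ that contains $A$.
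\end{proof}

Let $H$ be an uncoloured graph and $D$ an independent set in $H$ with $|D|\in\{0,d\}$. Call a vertex set $A$ \emph{forbidden} if $\emptyset\ne D\subseteq A$. We say that $H$ is \emph{generic with core $D$} if
\begin{romanenumerate}
\item no forbidden set has a common neighbour, and
\item for all $A\subseteq X\subseteq V(H)$ with $|X|\le r$ and $A$ not forbidden, there is a vertex $y\notin X$ with $\Gamma(y)\cap X=A$.
\end{romanenumerate}
So a generic graph with empty core is $r$-existentially closed. The next lemma turns a unique solution into a core, without knowing the solution.

\begin{lemma}\label{lem:generic}
Given a list instance $W$, we can compute in time $N^{O(1)}$ a graph $H$ on a vertex set $W\uplus Y$, with $N\le|Y|$ and $|V(H)|\le9^{2\lambda+1}$, such that the following holds for all $U\subseteq W$.
\begin{bracketenumerate}
\item If $U$ is solution-free, then $H[U\cup Y]$ is generic with empty core.
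\item If $U$ contains exactly one solution $D$, then $H[U\cup Y]$ is generic with core $D$.
\end{bracketenumerate}
Moreover, every set of $\lambda$ vertices of $Y$ is shattered in $H[Y]$.
\end{lemma}

\begin{proof}
Let $P$ be the Paley graph of order $9^{2\lambda+1}$, and fix a set $Z=\{z_0,\dots,z_\lambda\}$ of $\lambda+1$ vertices. Outside $Z$, the vertex $z_0$ has at least $N$ neighbours and at least $N$ non-neighbours. Identify $W$ with some of these neighbours, and let $Y$ consist of all these non-neighbours.

Take $\CF$ from \cref{lem:cover}. Since $1\le|\CF|\le2^\lambda$, we can fix a surjection from the subsets of $\{z_1,\dots,z_\lambda\}$ onto $\CF$. For $y\in Y$, let $F_y$ be the image of the set of neighbours of $y$ among $z_1,\dots,z_\lambda$. We obtain $H$ from $P[W\cup Y]$ by deleting all edges inside $W$ and all edges $wy$ with $w\in W\setminus F_y$ and $y\in Y$.

Every solution is independent in $H$. It has no common neighbour, because $W$ is independent and every $F_y$ is solution-free. This gives (i).

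For (ii), let $A\subseteq X\subseteq U\cup Y$ with $|X|\le r$ and $A$ not forbidden. In both cases of the lemma, $A\cap W$ is solution-free, so it is contained in some $F\in\CF$. Apply \cref{fact:paley} to $X\cup Z$, which has at most $2\lambda+1$ elements. We get a vertex $y\in Y\setminus X$ with $F_y=F$ whose $P$-neighbours in $X$ are exactly the elements of $A$. None of the edges from $y$ to $A$ was deleted. This gives (ii).

The last assertion follows by applying \cref{fact:paley} to $X\cup Z$ with $X\subseteq Y$ and $|X|=\lambda$, since no edge inside $Y$ was deleted.
\end{proof}

\subparagraph*{Evaluating Hypotheses}
An \emph{assembly} is a graph whose vertex set consists of uncoloured \emph{roots} $a_1,\dots,a_m$ and disjoint \emph{blocks} $B_{i,j}$ for $i\in[m]$ and $j\in[3]$. The vertices of $B_{i,j}$ have only the colour $P_j$ and are adjacent to $a_i$. All other edges lie inside blocks, and $B_{i,j}$ induces a generic graph with some core $D_{i,j}$.

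The \emph{pattern} of $a_i$ is the word in $\{0,1\}^3$ whose $j$th letter is $1$ if and only if $D_{i,j}\ne\emptyset$. By (i) and (ii), this letter is the truth value at $a_i$ of the rank-$q$ formula
\begin{equation}\label{eq:alpha}
\exists y_1\dots\exists y_d\Big(\bigwedge_{t\in[d]}\big(E(x,y_t)\wedge P_j(y_t)\big)\wedge\neg\exists z\big(P_j(z)\wedge\bigwedge_{t\in[d]}E(z,y_t)\big)\Big).
\end{equation}

Let $\bar w$ be a tuple in an assembly $G$, and let $X$ consist of the roots, the vertices of the cores, and the entries of $\bar w$. The \emph{sketch} of $(G,\bar w)$ is the isomorphism type of $G[X]$ with the roots, the tuple $\bar w$, and the sets $D_{i,j}$ and $X\cap B_{i,j}$ marked. It does not record which vertices of $G$ form the cores.

\begin{lemma}\label{lem:eval}
Let $\phi(x;\bar y)$ have rank $Q$, let $|\bar w|=L$, and suppose that $d+L+Q\le r$. From $\phi$ and the sketch of $(G,\bar w)$ alone, we can compute the values of $h_{\phi,\bar w}$ on all roots in time
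\[
\big(6m\cdot2^{d+L+Q}\big)^Q\cdot(|\phi|+m+r)^{O(1)}.
\]
Renaming the roots of the sketch, together with their blocks, permutes the computed values accordingly.
\end{lemma}

\begin{proof}
We evaluate $\phi$ recursively. We maintain the sketch of $\bar w$ extended by the values of the variables assigned so far; let $X'$ be its vertex set. Atomic formulas can be read off the sketch, and connectives are immediate.

At a quantifier, the new variable either takes a value in $X'$ or a value $y\notin X'$. In the second case, $y$ lies in some block $B_{i,j}$, and the extended sketch is determined by $(i,j)$ and $A=\Gamma(y)\cap X'\cap B_{i,j}$. By (i), the set $A$ is not forbidden. Conversely, we have $|X'\cap B_{i,j}|\le d+L+Q\le r$, so by (ii), every subset of $X'\cap B_{i,j}$ that is not forbidden occurs as $A$. Thus we can list exactly the extended sketches that occur in $G$, and recurse on them.

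There are at most $m+3m(d+L+Q)$ choices of the first kind and $3m\cdot2^{d+L+Q}$ of the second. Hence each subformula is visited at most $(6m\cdot2^{d+L+Q})^Q$ times per root. The result does not depend on the numbering of the roots.
\end{proof}

\subparagraph*{The Reduction}
We now show that one call to the learner eliminates one item. The parameters are an obstacle here: if one of them lies in a block with an unknown core, we cannot write down the sketch. We therefore prepare candidate items for every set of examples that the parameters might avoid.

\begin{lemma}\label{lem:prune}
Let $W$ be a list instance with exactly one solution $D$, and let $|W_t|\ge2^{M+1}$. Given $W$ and $t$, we can find an item of $W_t\setminus D$ in time $N^{7c(q)+O(1)}$.
\end{lemma}

\begin{proof}
Let $v^*$ be the unknown item in $D\cap W_t$. Choose distinct items $v_{I,z}\in W_t$ for all $I\subseteq[M]$ and $z\in\{0,1\}$. For $i\in[M]$, let
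\[
J_i^z\coloneqq\{v_{I,z}\mid i\in I\subseteq[M]\}.
\]
Take $H$ from \cref{lem:generic}. For $J\subseteq W_t$, let $H\langle J\rangle$ be $H$ with the vertices of $W_t\setminus J$ removed. This graph is generic, with core $D$ if $v^*\in J$ and with empty core otherwise. We also apply \cref{lem:generic} to the list instance that has a single item of value $0$ in each part. This gives a generic graph $H^\circ$ with a non-empty core that we know.

Let $G$ be the assembly with $2M$ roots $a_i^+,a_i^-$ for $i\in[M]$, whose blocks are copies of
\begin{align*}
&H^\circ,&&H\langle J_i^0\rangle,&&H\langle J_i^1\rangle&&\text{for }a_i^+,\\
&H\langle J_i^0\cup J_i^1\rangle,&&H\langle J_i^1\rangle,&&H\langle J_i^0\rangle&&\text{for }a_i^-,
\end{align*}
in this order. The training sequence $\Lambda$ labels every $a_i^+$ by $1$ and every $a_i^-$ by $0$. The patterns are as follows.
\[
\begin{array}{l|cc}
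&a_i^+&a_i^-\\\hline
v^*\notin J_i^0\cup J_i^1&100&000\\
v^*\in J_i^0&110&101\\
v^*\in J_i^1&101&110
\end{array}
\]

\begin{claim}
The input $(G,\Lambda,q)$ satisfies the assumption of \Fit.
\end{claim}
\begin{claimproof}
The sets $\bigcup_iJ_i^0$ and $\bigcup_iJ_i^1$ are disjoint, so at most one of the last two rows of the table occurs in $G$. Hence no positive example has the pattern of a negative one. A Boolean combination of the formulas \eqref{eq:alpha} therefore has training error $0$.
\end{claimproof}

The order of $G$ satisfies $N\le n\le8M\cdot9^{2\lambda+1}\le N^7$, because $\log81<7$. By \cref{lem:generic}, we know a shattered set of size $\lambda\ge\frac17\log n$. We run the learner and obtain a hypothesis $(\phi,\bar w)$ of length $N^{O(1)}$ that misclassifies at most $2\eps M$ roots. By \eqref{eq:budget},
\begin{equation}\label{eq:small}
Q(Q+L)\le(7c(q)+1)\log N\qquad\text{and}\qquad L\le\frac{7\log N}{(\log\log N)^2}+g(q).
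\end{equation}
In particular, $Q=O(\sqrt{c(q)\log N})$, and $d+L+Q\le r$ since $N$ is large.

Let $I$ be the set of all $i\in[M]$ such that no entry of $\bar w$ is $a_i^+$, is $a_i^-$, or lies in one of their six blocks. Then $|I|\ge M-L>2\eps M$, because $L<r\le(1-2\eps)M$.

\begin{claim}
Without knowing $D$, we can write down sketches $S_0,S_1$ such that $S_z$ is the sketch of $(G,\bar w)$ if $v^*=v_{I,z}$. The sketch $S_1$ arises from $S_0$ by exchanging the names of $a_i^+$ and $a_i^-$, together with their blocks, for all $i\in I$.
\end{claim}
\begin{claimproof}
We describe the sketch under the supposition $v^*=v_{I,z}$. For $i\notin I$, the first row of the table applies. The only non-empty core at $a_i^+$ or $a_i^-$ is then the known core of $H^\circ$. So we can read off from $G$ this part of the sketch, which includes all entries of $\bar w$.

For $i\in I$, we have $v^*\in J_i^z$, and no parameter is present. This part of the sketch consists of the two roots and, for each letter $1$ in their patterns, an independent set of $d$ vertices of the corresponding colour joined to the root. The last two rows of the table differ by exchanging the two roots.
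\end{claimproof}

We run the algorithm of \cref{lem:eval} on $S_0$ and on $S_1$. Let $h_0,h_1$ be the resulting labellings of the roots, and let $e_z$ be the number of roots on which $h_z$ disagrees with $\Lambda$. For $i\in I$, we have $h_1(a_i^+)=h_0(a_i^-)$ and $h_1(a_i^-)=h_0(a_i^+)$. As the two roots have opposite labels, they contribute exactly $2$ to $e_0+e_1$. Hence there is a $z$ with $e_z\ge|I|>2\eps M$.

If $v^*$ were $v_{I,z}$, then $h_z$ would be the true labelling by $h_{\phi,\bar w}$, and the learner would have made too many mistakes. So $v_{I,z}\notin D$, and we return this item.

By \eqref{eq:small}, the two evaluations take time
\[
(12M\cdot2^d)^Q\cdot2^{Q(Q+L)}\cdot N^{O(1)}\le N^{7c(q)+O(1)},
\]
since the first factor is $2^{O((d+\log\log N)\sqrt{c(q)\log N})}\le N$. All other steps take time $N^{O(1)}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:hard}]
Form a list instance by \cref{lem:isolate}. As long as some part has at least $2^{M+1}$ items, delete the item found by \cref{lem:prune}. Then inspect the at most $2^{(M+1)d}\le N$ remaining transversals, and accept if one is a solution. The attempt is abandoned if some call fails to return an item within the time bound of \cref{lem:prune}.

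We never accept a negative instance. If the list instance has exactly one solution, then this solution survives and we accept. So $2N$ independent attempts solve \Sum\ with probability at least $1-e^{-2}$ in time $N^{7c(d+1)+O(1)}$. This proves (b), and together with \cref{fact:sum} it proves (a).

Now suppose that the learner is randomised and $L=0$. We use the construction of \cref{lem:prune} with $M=1$. Then always $I=\{1\}$ and $e_0+e_1=2$. Say that a run of the learner \emph{votes for $z$} if its output respects \eqref{eq:budget} and gives $e_z=0$. A run votes for at most one value. If $v^*=v_{I,z}$, it votes for $z$ with probability at least $2/3$, because $2\eps<1$. We make $O(\log N)$ independent runs and delete an item $v_{I,z}$ for which $z$ got at most half of the votes. By Hoeffding's inequality, we delete $v^*$ with probability at most $N^{-2}$. As there are at most $N$ deletions per attempt, the argument above goes through.
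\end{proof}

\begin{remark}
\cref{thm:hard} also holds if $Q$ counts the variables of $\phi$ other than $\bar y$ and the rank is unrestricted. In \cref{lem:eval}, keep only the values of the free variables of the current subformula, and store the results. There are at most $|\phi|\cdot(6m\cdot2^{d+L+Q})^Q$ pairs of a subformula and a sketch, and in the reduction each is processed in time $N^{O(1)}$.
\end{remark}

\begin{remark}\label{rem:gap}
For $L(1,0,q)\ge1$, the reduction in \cite{BGR22} takes disjoint copies of a graph and labels all copies of a vertex $u$ by $0$ and all copies of a vertex $v$ by $1$. The hypothesis $\same_q(x,y)$, with a copy of $v$ as parameter, is a valid answer to every such query. Its error is $0$ if the two $q$-types differ, and otherwise it is $\eps^*=\frac12$. Since this answer can be written down in fpt time, these queries cannot help with model checking. The step at fault is the conversion of the returned formula into a local one. The local formula exists, but constructing it requires the truth values of sentences in the background graph.
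\end{remark}

The hardness theorem of \cite{BGR22} is nevertheless true. In the appendix, we prove it using targets with one parameter.

\begin{restatable}{proposition}{awhard}\label{prop:aw}
For all computable $L,Q$, the problem $(L,Q)$-\Erm\ is \AW-hard under fpt Turing reductions, even for $k=\ell=1$ and $\eps=\frac14$.
\end{restatable}

\section{Tractable Learning}

We begin with the learner that escapes \cref{thm:hard} by using both randomness and parameters.

\begin{proposition}\label{prop:sample}
For $\ell=0$ and $\eps,\delta>0$, a randomised algorithm that is fpt in $k+q+|\tau|+1/\eps+1/\delta$ returns, with probability at least $1-\delta$, a hypothesis with training error at most $\eps^*+\eps$. The hypothesis has rank $q$, and $L$ is a computable function of $k,q,\tau,\eps,\delta$.
\end{proposition}

\begin{proof}
Let $T$ be a computable bound on the number of $q$-types of $k$-tuples, so $|\CH_{k,0,q}(G)|\le2^T$. Draw $s=\lceil2(T+\ln(2/\delta))/\eps^2\rceil$ examples from $\Lambda$ uniformly and independently. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every member of $\CH_{k,0,q}(G)$ has the same error on the sample as on $\Lambda$, up to $\eps/2$. In this case the majority hypothesis of the sample has error at most $\eps^*+\eps$ on $\Lambda$. It is a Boolean combination of the formulas $\same_q(\bar x,\bar y_i)$ for $i\in[s]$, with the sampled tuples as parameters.
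\end{proof}

The rest of this section proves \cref{thm:easy}. Instead of pointing to the examples with parameters, we describe them inside the formula. For this we need names for vertices.

A \emph{digit system of base $b\ge2$} is a list of quantifier-free, pairwise contradictory formulas $\delta_1(u;\bar z),\dots,\delta_b(u;\bar z)$. A tuple $\bar w$ is \emph{suitable} if every $\delta_j(u;\bar w)$ is satisfied by some vertex of $G$.

\begin{lemma}\label{lem:digits}
Given $G$, $\Lambda$, $q\ge1$ in unary, and a digit system of base $b$, we can compute in polynomial time a formula $\phi(\bar x;\bar z)$ of rank at most $3q(1+\lceil\log n/\log b\rceil)$ such that $h_{\phi,\bar w}$ is the majority hypothesis of $\Lambda$ for every suitable $\bar w$.
\end{lemma}

\begin{proof}
Let $t\coloneqq\lceil\log n/\log b\rceil$, and assign distinct words $(j_1,\dots,j_t)\in[b]^t$ to the vertices of $G$. For the vertex $a$ with word $(j_1,\dots,j_t)$, let $\name_a(\bar u)\coloneqq\bigwedge_{i\in[t]}\delta_{j_i}(u_i;\bar z)$. Let $\name(\bar u)\coloneqq\bigvee_a\name_a(\bar u)$. From now on, $\bar z$ is interpreted by a suitable tuple. Then every vertex is named by some $t$-tuple, and no tuple names two vertices.

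Fix an example $\bar v$. For $i=q,\dots,0$, we construct a formula $\eta_i(\bar x,y_1,\bar u_1,\dots,y_i,\bar u_i)$ with the following property: if $\bar u_1,\dots,\bar u_i$ name $a_1,\dots,a_i$, then $\eta_i$ holds if and only if
\[
\tp_{q-i}(\bar xy_1\dots y_i)=\tp_{q-i}(\bar va_1\dots a_i).
\]

Let $\beta$ be an atomic formula in the variables $\bar x,y_1,\dots,y_q$. Whether $G\models\beta(\bar v,a_1,\dots,a_q)$ depends on at most two of the $a_i$. By listing the values for which it holds, we express this condition by a quantifier-free formula $\widehat\beta(\bar u_1,\dots,\bar u_q)$, a disjunction of at most $n^2$ conjunctions of formulas $\name_a(\bar u_i)$. Let $\eta_q\coloneqq\bigwedge_\beta(\beta\leftrightarrow\widehat\beta)$. For $i\ge1$, let
\begin{multline*}
\eta_{i-1}\coloneqq\forall y\,\forall\bar u\,\Big(\name(\bar u)\to\exists y'\,\exists\bar u'\,\Big(\name(\bar u')\;\wedge\\
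\forall y_i\,\forall\bar u_i\,\big((y_i\bar u_i=y\bar u'\ \vee\ y_i\bar u_i=y'\bar u)\to\eta_i\big)\Big)\Big).
\end{multline*}
This says that every vertex $y$ has a matching named vertex, and every named vertex has a matching vertex $y'$. The required property follows by induction from \cref{fact:ef}.

Each step adds $3(t+1)$ to the rank and uses $\eta_i$ only once. So $\theta_{\bar v}(\bar x)\coloneqq\eta_0$ has polynomial length and rank $3q(t+1)$, and it defines the set of tuples of type $\tp_q(\bar v)$.

Form the list of the $m$ formulas $\theta_{\bar v}$ for the positive examples and $\neg\theta_{\bar v}$ for the negative examples. The majority hypothesis accepts $\bar x$ exactly if the number of true formulas in this list exceeds the number of negative examples. Threshold functions have Boolean formulas that can be constructed in polynomial time (see \cite{Vol99}). Substituting our list into such a formula gives $\phi$ and does not increase the rank.
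\end{proof}

\begin{proof}[Proof of \cref{thm:easy}]
Let $s=|\bar z|$. If a suitable tuple exists, we need not find it. The parameter-free formula
\begin{equation}\label{eq:free}
\exists\bar z\,\Big(\bigwedge_{j\in[b]}\exists u\,\delta_j(u;\bar z)\ \wedge\ \phi(\bar x;\bar z)\Big)
\end{equation}
also defines the majority hypothesis, and its rank is at most $s+3q(1+\lceil\log n/\log b\rceil)$.

For (a), let $s=b=\lceil\sqrt{\log n}\rceil$, and let $\delta_j$ say that $u$ equals $z_j$ and no other $z_i$. Any $s$ distinct vertices are suitable. So \eqref{eq:free} has rank $O(q\log n/\log\log n)$.

For (b) and (c), use one digit for each $A\subseteq[s]$, saying that $u$ is adjacent to $z_i$ exactly for $i\in A$. Every shattered set of size $s$ gives a suitable tuple. If there is one, then $b=2^s\le n$, so the digit system has polynomial size. \cref{lem:digits} now gives (c). For (b), take \eqref{eq:free} with $s=\min\{\lceil\sqrt{q\log n}\rceil,\lceil\frac17\log n\rceil\}$.
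\end{proof}

As a function, the returned hypothesis belongs to $\CH_{k,0,q}(G)$. Its larger rank therefore has no effect on the number of examples needed for generalisation. The algorithm never evaluates the hypothesis, which is why it does not yield a model-checking algorithm.

\section{Conclusion}

For parameter-free targets, the hardness of learning first-order queries reaches rank $\sqrt{\log n}$, provided that \Wone\ has no randomised fpt algorithms. On graphs of VC dimension at least $\frac17\log n$, it ends there.

The main open question is the threshold on arbitrary graphs, which lies between $\sqrt{\log n}$ and $\log n/\log\log n$, up to factors depending on $q$. By \eqref{eq:free}, a better lower bound would need hard graphs without shattered sets of size $\sqrt{q\log n}$, so it cannot come from generic graphs like ours.

Our complexity assumption is stronger than $\mathsf{FPT}\ne\AW$, which suffices for \cref{prop:aw}. We do not know whether that weaker assumption excludes polylogarithmic rank, or whether the randomness in \cref{lem:isolate} can be avoided.

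\appendix
\section{Appendix}
\subsection{Proof of \cref{prop:aw}}

\awhard*

\begin{proof}
We reduce from first-order model checking on graphs, which is \AW-hard (see \cite{FG06}). We keep the outer recursion of \cite{BGR22} and its idea of using Ramsey's Theorem. To decide $G\models\exists x\,\psi(x)$, it suffices to find, in any vertex set whose size exceeds a computable function of $|\psi|$, two vertices that agree on $\psi$. Repeatedly discarding one of the two leaves boundedly many candidates for $x$. For each candidate, we mark it and its neighbourhood by fresh colours, eliminate $x$, and recurse on a sentence of smaller rank. Boolean connectives are handled directly.

Let $q$ be the rank of $\psi$ plus $2$. Write $L$ and $Q$ for $L(1,1,q)$ and $Q(1,1,q)$, and let $m\coloneqq8L$. Given pairs $(u_i^0,u_i^1)$ of vertices of $G$ for $i\in[L+1]$, we build a graph $G'$. It has vertices $x_1,\dots,x_m$ and vertices $y_{i,\sigma}$ for $i\in[L+1]$ and $\sigma\in\{0,1\}^m$. For each triple $(i,\sigma,j)$ with $j\in[m]$, it also has a \emph{cell}. This is a copy of $G$ with $u_i^{\sigma_j}$ marked, together with a hub adjacent to $x_j$, to $y_{i,\sigma}$, and to the whole copy. Three fresh colours identify the hubs, the vertices of the copies, and the marked vertices.

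Fix $\sigma^*\in\{0,1\}^m$ with $m/2$ ones, and label $x_j$ by $\sigma_j^*$. Call the oracle with $k=\ell=1$, rank $q$, and $\eps=\frac14$, and let $(\phi,\bar w)$ be the answer. Since $|\bar w|\le L$, there is an index $i$ such that no entry of $\bar w$ is a vertex $y_{i,\sigma}$ or lies in a cell $(i,\sigma,j)$. Call the least such index \emph{selected}.

\begin{claim}
If $i$ is selected and $\tp_Q(u_{i'}^0)=\tp_Q(u_{i'}^1)$ in $G$ for all $i'\ne i$, then $u_i^0$ and $u_i^1$ agree on $\psi$.
\end{claim}
\begin{claimproof}
Suppose that they disagree. A formula of rank $q$ can say that $x$ and $y$ share a hub whose marked vertex satisfies $\psi$ within its copy. With parameter $y_{i,\sigma^*}$, this formula or its negation has error $0$. So $(\phi,\bar w)$ has error at most $\frac14$.

Call $j$ \emph{touched} if some entry of $\bar w$ is $x_j$ or lies in a cell with last index $j$. At most $L$ indices are touched. In every cell $(i',\sigma,j)$ with $i'\ne i$ and $j$ untouched, move the mark to $u_{i'}^0$. These cells contain no parameters and are attached only through their hubs. Playing the $Q$-round Ehrenfeucht--Fra\"iss\'e game cell by cell shows that the $Q$-type of each tuple $x_j\bar w$ is unchanged.

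In the new graph, every permutation $\pi$ of $[m]$ that fixes the touched indices extends to an automorphism with $x_j\mapsto x_{\pi(j)}$. For $i'\ne i$, it fixes $y_{i',\sigma}$ and maps the cell $(i',\sigma,j)$ to $(i',\sigma,\pi(j))$. For the index $i$, it maps $y_{i,\sigma}$ to $y_{i,\sigma'}$ and the cell $(i,\sigma,j)$ to $(i,\sigma',\pi(j))$, where $\sigma'_{\pi(j)}=\sigma_j$ for all $j$. This automorphism fixes $\bar w$. Hence the hypothesis is constant on the untouched examples. It misclassifies at least $m/2-L>m/4$ examples, a contradiction.
\end{claimproof}

Let $T$ be a computable bound on the number of $Q$-types of vertices of $G$, and let $S\subseteq V(G)$ be linearly ordered. Colour each subset $\{s_1<\dots<s_{2L+2}\}$ of $S$ by the index selected for the pairs $(s_1,s_2),\dots,(s_{2L+1},s_{2L+2})$. By Ramsey's Theorem, if $|S|$ is a suitable computable function of $L$ and $T$, then exhaustive search finds a set of $(L+1)(T+1)$ vertices all of whose $(2L+2)$-subsets have the same colour $i$.

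Cut this set into $L+1$ consecutive intervals of length $T+1$. Each interval contains two vertices of the same $Q$-type. Applying the claim with such a pair from every interval other than the $i$th shows that any two vertices of the $i$th interval agree on $\psi$. We return two of them.

All graphs $G'$ have fpt size, and the parameters of the oracle calls are bounded by a computable function of the length of the input sentence.
\end{proof}

\end{document}
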